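\documentclass[prl,onecolumn]{revtex4-1}
\usepackage{amsmath,amssymb}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\tn}[1]{|\!|\!|#1|\!|\!|}
\newcommand{\head}[1]{\medskip\emph{#1}.---}

\begin{document}

\title{A Sharp No Free Lunch Threshold for Fully Quantum Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We sharpen the quantum \emph{No Free Lunch} (NFL) theorem for a learner that receives its training inputs and outputs only as quantum states. For a $d$-dimensional unitary and $n$ random pairs, learning has a sharp threshold at $n=d^2$. When $n/d^2\to t\in(0,1)$ we find the least risk of any learner up to $o(d^{-2})$: the term $n^2+1$ in the bound of Poland, Beer and Osborne becomes the constant $(\sqrt{2-t}+\sqrt t)^2/(1-t)^2$. For every $t>1$ a collective measurement keeps the risk bounded away from one. Both results extend to any fixed number of copies of each input and output.
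\end{abstract}

\maketitle

\emph{No Free Lunch} theorems \cite{WM} limit what any learning method can infer from data when nothing is assumed about the target. Poland, Beer and Osborne \cite{PBO} proved such a theorem for \emph{quantum machine learning}. There the target is a $d$-dimensional unitary and the data are $n$ pairs of input and output states. Their bound grants the learner a perfect fit to the data, and it imposes no restriction once $n\ge d$.

The theorem has since been extended to entangled and mixed data \cite{Sharma,Zhao}, to other forms of access \cite{Wang2}, and to tensor-network models \cite{Wu}. Wang \emph{et al.}\ \cite{Wang1} removed the perfect fit and obtained lower bounds, up to constants, for predicting an observable from finitely many measurement outcomes. A separate line of work gives optimal strategies and rates when the learner chooses the inputs to the device \cite{Bisio,Haah,Yoshida}.

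Less is known about \emph{fully quantum data}, where the learner holds the pairs of states and no description of them. The closest work we know is the emulator of Marvian and Lloyd \cite{ML}, which gives an upper bound on the number of copies needed in this setting.

Here we show that fully quantum data have a sharp learning threshold, and we determine the optimal NFL bound below it. The analysis borrows from classical inference, where phase retrieval has a similar threshold \cite{MM}. We adapt the second-moment bound used there (see \cite{Chen} for quantum likelihood methods), estimators based on self-avoiding walks \cite{Massoulie,HS}, and the comparison of a covariance matrix with a resolvent \cite{EG}. Free probability enters through permutation operators, as in Biane's work \cite{Biane}.

\head{Preliminaries}Let $U$ be Haar distributed on $\mathcal U(d)$, with $d\ge2$, and write $\phi=|\phi\rangle\langle\phi|$. The \emph{risk} of a hypothesis channel $\mathcal E$ with Kraus operators $V_i$ is
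\begin{equation}\label{risk}
R_U=1-\int d\psi\,\langle\psi|U^\dagger\mathcal E(\psi)U|\psi\rangle
=1-\frac{d+\sum_i|\tr U^\dagger V_i|^2}{d(d+1)} .
\end{equation}
For a unitary hypothesis this is the risk of \cite{PBO}, whose theorem reads
\begin{equation}\label{old}
\mathbb E\,R_U\ge1-\frac{d+n^2+1}{d(d+1)} .
\end{equation}
For $n<d$ a perfect fit attains Eq.~(\ref{old}). A stronger bound must therefore account for how well the training states can actually be fitted.

We draw $\phi_1,\dots,\phi_n$ independently and uniformly. For each $j$ the learner receives $k\ge1$ copies of $|\phi_j\rangle$ in a register $A_j=\mathrm{Sym}^k\mathbb C^d$, and $l\ge1$ copies of $U|\phi_j\rangle$ in $B_j=\mathrm{Sym}^l\mathbb C^d$. Thus it holds $\rho_U^{\otimes n}$, where
\[
\rho_U=\int d\phi\;\phi^{\otimes k}\otimes(U\phi U^\dagger)^{\otimes l}.
\]
The case $k=l=1$ is the training set $\{|\phi_j\rangle\otimes U|\phi_j\rangle\}$ of \cite{PBO}, handed over once.

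A \emph{learner} is any channel from these registers and a test register $I=\mathbb C^d$ to an output register $O=\mathbb C^d$. It may measure collectively, or keep the data until the test state arrives. Inserting $\rho_U^{\otimes n}$ gives its hypothesis $\mathcal E$. We define the optimal \emph{score} $K$ by
\begin{equation}\label{score}
\min_{\text{learners}}\mathbb E\,R_U=1-\frac{d+K}{d(d+1)} .
\end{equation}
Guessing scores $1$, perfect learning scores $d^2$, and Eq.~(\ref{old}) corresponds to the score $n^2+1$.

\head{The sharp quantum NFL theorem}Put $n_*=(1+d/k)(1+d/l)$. The theorem has three parts.

(a) For all $d,k,l$ and $n$ with $t=n/n_*<1$,
\begin{equation}\label{a}
\boxed{K\le1+\frac{d\sqrt{t(2-t)}}{1-t}.}
\end{equation}

(b) Fix $k,l$, and let $d\to\infty$ with $n/n_*\to t\in(0,1)$. Then
\begin{equation}\label{b}
\boxed{\min_{\text{learners}}\mathbb E\,R_U=1-\frac{d+\kappa+o(1)}{d(d+1)},\qquad
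\kappa=\Big(\frac{\sqrt{k+1-t}+\sqrt{kt}}{1-t}\Big)^2.}
\end{equation}

(c) If instead $n/n_*\to t\in(1,\infty)$, a learner that measures the data and returns a unitary achieves
\begin{equation}\label{c}
\boxed{\mathbb E\,R_U\le1-\frac{(t-1)^2}{(t-1+k)(t-1+l)}+o(1).}
\end{equation}

So the score stays bounded below $n_*\approx d^2/(kl)$ and is of order $d^2$ above it. The intuition is that information accumulates along chains of distinct pairs. A chain of length $r$ carries a squared signal of about $n_*^{-r}$, and there are about $n^r$ such chains.

\head{Proof of the sharp quantum NFL theorem}Let $\tau$ be the normalised trace and $\tau_O$ the normalised partial trace over $O$. We put $\|Z\|_p=\tau(|Z|^p)^{1/p}$, and $\|Z\|$ is the operator norm. Constants $C$ may depend on $k,l,t$. The swap is $F$, and $E=\sum_{x,y}|xx\rangle\langle yy|$ is its partial transpose. Define
\[
\Phi_U=\tfrac1d\,\bar U_OE_{OI}U_O^{T},\qquad L_U=\dim(A_1B_1)\,\rho_U,\qquad
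\Omega=d^2\int dU\,\Phi_U\otimes L_U^{\otimes n},\qquad \bar L=\int dU\,L_U^{\otimes n}=\tau_O\Omega .
\]
Let $J$ be $d$ times the transposed Choi matrix of a learner. Then Eq.~(\ref{risk}) gives
\begin{equation}\label{sdp}
K=\max\{\tau(J\Omega):J\ge0,\ \tau_OJ=1\}.
\end{equation}
The operator $\tau_OJ$ is the average of the $d^2$ Weyl conjugates of $J$, so $J\le d^2$. Together with $\tau J=1$ and H\"older's inequality this yields
\begin{equation}\label{norm}
|\tau(JZ)|\le\tn Z\equiv\inf_{Z=Z'+Z''}\big(d\,\|Z'\|_2+\sqrt d\,\|Z''\|_4\big).
\end{equation}
Note also that $\|Z\|_2\le\tn Z$ and $\tn{TZ}\le\|T\|\,\tn Z$.

\emph{Part (a).} Section A of the supplementary material shows that $\|\Omega\|_2\le1/(1-t)$. Since $\tau\Omega=1$, the bound $K\le1+d\|\Omega-1\|_2$ gives Eq.~(\ref{a}).

\emph{Part (b).} The score is nondecreasing in $n$ and $\kappa$ is continuous in $t$, so we may take $n=\lfloor tn_*\rfloor$. We first solve a limiting problem and then transfer the solution to Eq.~(\ref{sdp}).

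Let $\mathcal F$ be the full Fock space over $\mathbb C^2=\mathrm{span}(e_+,e_-)$, with vacuum $e$, length operator $\mathsf u$, and creation operators $a_\pm\xi=e_\pm\otimes\xi$. Set
\[
q_+=\frac1{k+1},\qquad q_-=\frac k{k+1},\qquad\lambda_\pm=\frac{tq_\pm}k,\qquad
\mathsf n_\pm=(a_\pm+\sqrt{\lambda_\pm})(a_\pm^*+\sqrt{\lambda_\pm}).
\]
The $\mathsf n_\pm$ are the standard free Poisson operators \cite{NS}. Since $a_-$ is an isometry, the nonzero spectrum of $\mathsf n_-$ is at least $(1-\sqrt{\lambda_-})^2$. Let $\mathsf p$ project onto $\ker\mathsf n_-=\{\xi:a_-^*\xi=-\sqrt{\lambda_-}\,\xi\}$, and put $\mathsf g=\mathsf p\mathsf n_+\mathsf p$.

A unit vector in this kernel obeys $\|a_+^*\xi\|^2\le1-\lambda_-$. Conversely, for $0\le\alpha<\sqrt{1-\lambda_-}$ the kernel contains $\sum_{u\ge0}(\alpha e_+-\sqrt{\lambda_-}e_-)^{\otimes u}$, on which $a_+^*$ acts as $\alpha$. Hence $\|\mathsf g\|=(\sqrt{1-\lambda_-}+\sqrt{\lambda_+})^2$, and
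\[
1-q_-\|\mathsf g\|=\Big(\frac{\sqrt{k+1-t}-\sqrt{kt}}{k+1}\Big)^2=\frac1\kappa .
\]
The positive operator $\mathsf m=\mathsf p(1-q_-\mathsf g)^{-1}\mathsf p$ therefore has norm $\kappa$.

Next let $\eta=k\sqrt{\lambda_+}\,e_+-\sqrt{\lambda_-}\,e_-$, which has $\|\eta\|^2=t$, and let $\omega=\sum_{u\ge0}\eta^{\otimes u}$. Then $\mathsf p\omega=\omega$. From $\omega=e+\eta\otimes\omega$ and $k\lambda_+=\lambda_-$ we obtain
\[
\omega-q_-\mathsf n_+\omega=e-\sqrt{\lambda_-}\,(a_-+\sqrt{\lambda_-})\,\omega .
\]
The projector $\mathsf p$ annihilates the last term, so $\mathsf me=\omega$.

Write $\|\xi\|_*=\|(1+\mathsf u)^4\xi\|$. Section C constructs hermitian operators $N_\pm$ and two continuous linear maps $\iota^0,\iota^t$ from $\mathcal F$ to operators. They satisfy $\iota^0e=1$, and $\Lambda=\iota^te$ acts only on the training registers. For either map $\iota$, and for vectors of finite norm $\|\cdot\|_*$, we prove there that
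\begin{align}
\tn{N_\pm\,\iota\xi-\iota\,\mathsf n_\pm\xi}&\le o(1)\,\|\xi\|_*\quad\text{uniformly in }\xi,\label{F1}\\
\tn{\Omega-\iota^t\omega}&\to0,\label{F2}\\
\|\tau_O\iota\xi-\langle e,\xi\rangle\,\iota e\|_2&\to0,\label{F3}\\
\tau\big((\iota^0\zeta)^\dagger\iota^t\xi\big)&\to\langle\zeta,\xi\rangle.\label{F4}
\end{align}

Call a bounded operator $\mathsf b$ on $\mathcal F$ \emph{smooth} if $\theta\mapsto e^{i\theta\mathsf u}\mathsf be^{-i\theta\mathsf u}$ is $C^4$ in norm. Smooth operators form an algebra containing $\mathsf n_\pm$, and they are bounded for $\|\cdot\|_*$. If $\mathsf b$ is also self-adjoint, Duhamel's formula bounds the four derivatives for $e^{is\mathsf b}$ by $O((1+|s|)^4)$. Thus $h(\mathsf b)$ is smooth for $h\in C_c^\infty(\mathbb R)$.

Say that $T$ \emph{represents} a smooth $\mathsf b$ if Eq.~(\ref{F1}) holds with $T,\mathsf b$ in place of $N_\pm,\mathsf n_\pm$. This property passes to products whose left factor is bounded uniformly in $d$. For self-adjoint $T$ and $\mathsf b$ it also passes to $h(T)$ and $h(\mathsf b)$. To see this, integrate
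\[
e^{isT}\iota\xi-\iota\,e^{is\mathsf b}\xi=i\int_0^sds'\,e^{i(s-s')T}(T\iota-\iota\mathsf b)\,e^{is'\mathsf b}\xi
\]
against the Fourier transform of $h$.

Given $\epsilon>0$, choose real $h_1,h_2,h_3\in C_c^\infty$ with $h_1(\mathsf n_-)=\mathsf p$, $h_2(\mathsf n_+)=\mathsf n_+$ and $h_3(\mathsf g)=(1-q_-\mathsf g)^{-1}$. We can require $0\le h_1\le1$ and $0\le h_3\le\kappa+\epsilon$. With $P=h_1(N_-)$, the operator
\[
M=P\,h_3\big(Ph_2(N_+)P\big)P
\]
represents $\mathsf m$ and obeys $0\le M\le\kappa+\epsilon$. Since $\mathsf me=\omega$, Eq.~(\ref{F2}) gives $\tn{\Omega-M\Lambda}\to0$.

For the upper bound on $K$ we use the following theorem \cite{Davies,PS}. For $1<p<\infty$ there is a $c_p$, independent of dimension, with $\||Z|-|Z'|\|_p\le c_p\|Z-Z'\|_p$ for all hermitian matrices. Hermitian dilation extends it to arbitrary matrices. Applying it with $p=2$ and $p=4$, and using $\Omega\ge0$, we find $\tn{\Omega-|M\Lambda|\,}\to0$. Operator monotonicity of the square root gives $|M\Lambda|\le(\kappa+\epsilon)|\Lambda|$. By Eqs.~(\ref{F2}) and (\ref{F3}), $\|\Lambda-\bar L\|_2\to0$, so $\tau(J|\Lambda|)=\tau|\Lambda|\to1$. Equations (\ref{sdp}) and (\ref{norm}) now give $\limsup K\le\kappa+\epsilon$.

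For the matching learner, take a smooth $h\ge0$ supported in $(\kappa-\epsilon,\kappa+\epsilon)$ with $h(\kappa)>0$. The versions of $\mathsf n_\pm$ that act at the right end of a tensor commute with both $\mathsf n_+$ and $\mathsf n_-$, and $e$ is cyclic for them. Since $h(\mathsf m)\ne0$, it follows that $c=\langle e,h(\mathsf m)e\rangle>0$. The bounded operator $T=h(M)\ge0$ satisfies $\|T-\iota^0h(\mathsf m)e\|_2\to0$. Equations (\ref{F2})--(\ref{F4}) then give
\[
\|\tau_OT-c\|_2\to0,\qquad\tau(T\Omega)\to\langle e,h(\mathsf m)\mathsf me\rangle\ge(\kappa-\epsilon)c .
\]
Put $W=\max(\tau_OT,c)^{-1/2}$ and $J=WTW+1-W(\tau_OT)W$. This $J$ is feasible in Eq.~(\ref{sdp}), and $\|J-T/c\|_2\to0$. As $\|\Omega\|_2$ is bounded, $\liminf K\ge\kappa-\epsilon$. This proves (b).

\emph{Part (c).} Use the pretty good measurement \cite{HW}, with effects $\bar L^{-1/2}L_V^{\otimes n}\bar L^{-1/2}dV$ on the support of $\bar L$, and return the outcome $V$. For hermitian $Y$, two applications of the Cauchy--Schwarz inequality bound its score:
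\begin{equation}\label{pgm}
\tau(\Omega\bar L^{-1/2}\Omega\bar L^{-1/2})\ge\frac{\tau(Y\Omega)^2}{\tau(Y\bar L^{1/2}Y\bar L^{1/2})}\ge\frac{\tau(Y\Omega)^2}{\tau(Y^2\bar L)} .
\end{equation}
With $x$ and $y$ running over individual copies, set
\[
X_j=\frac d{kl}\sum_{x\in A_j}\sum_{y\in B_j}E_{Oy}F_{Ix}.
\]
Let $Y$ be the average of $X_\gamma=X_{\gamma_1}\cdots X_{\gamma_r}$ over all sequences $\gamma$ of $r=\lceil\log^2d\rceil$ distinct indices.

The operator $Y$ is hermitian and commutes with $\bar U_O\otimes U^{\otimes nl}$, so both traces on the right of Eq.~(\ref{pgm}) can be evaluated at $U=1$. Let $\langle\cdot\rangle$ be the partial expectation in $\rho_1^{\otimes n}$. Then
\[
\bar X\equiv\langle X_j\rangle=d\int d\phi\,\bar\phi\otimes\phi=\frac{1+d\,\Phi_1}{d+1},
\]
so $\tau(Y\Omega)=\tr(\Phi_1\bar X^r)=1$. Section D proves that
\begin{equation}\label{walk}
d^2\,\tau(Y^2\bar L)=\tr\langle Y^2\rangle\le\Big(1+\frac k{t-1}\Big)\Big(1+\frac l{t-1}\Big)+o(1).
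\end{equation}
Together with Eq.~(\ref{pgm}), this proves (c).

\head{Case study: one copy of each training pair}Take $k=l=1$, so that $n_*=(d+1)^2$. Only the second moment of the inputs enters $\rho_U$, so the theorem also holds for inputs drawn from a $2$-design, such as random stabiliser states.

For $2\le n\le d$, part (a) gives $K\le1+\frac97\sqrt{2n}<n^2+1$. It thus improves Eq.~(\ref{old}) in every dimension. At $n/d^2=0.1$, $0.5$ and $0.9$, part (b) gives limiting scores of about $3.5$, $14.9$ and $399$. For comparison, $N\le d-1$ uses of the device on inputs of the learner's choice score $N+1$ \cite{Yoshida}. In large dimension, $d^2/2$ fully quantum pairs are therefore worth less than $14$ chosen queries. With $2d^2$ pairs, part (c) already gives a limiting risk of at most $3/4$.

\head{Conclusions}We have located the number of fully quantum training pairs at which a unitary starts to be learnable, and found the optimal NFL bound below that number. The lower bounds on the risk hold for every learner, including those with quantum memory. Three questions remain open here: the exact risk for $t\ge1$, the sharp form of the theorem when $k$ and $l$ grow with $d$, and whether efficient learners reach the threshold.

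\section*{Supplementary material}

\subsection*{A. Haar measure integrals for the training states}

The square-integrable functions of a pure state decompose into inequivalent irreducible representations $\mathcal H_i$, $i\ge0$. The space $\mathcal H_i$ is generated by $\langle1|\phi|2\rangle^i$, and we write $\chi_i$ for its character. Let $d_k=\dim\mathrm{Sym}^k\mathbb C^d$ and $T_kf=d_k\int d\phi\,f(\phi)\phi^{\otimes k}$. For the inner product defined by $\tau$, the operator $T_k^*T_k$ is the Berezin transform, with kernel $d_k|\langle\phi|\psi\rangle|^{2k}$. Apply it to the generator, using that $d_m\int d\phi\,\phi^{\otimes m}$ is the symmetric projector. This gives its eigenvalue on $\mathcal H_i$:
\[
\beta_i(k)=\prod_{j=0}^{i-1}\frac{k-j}{k+d+j}\le\Big(\frac k{k+d}\Big)^i .
\]
Summing over a real orthonormal basis of each $\mathcal H_i$, we have
\[
L_U=\sum_iH_i(U),\qquad H_i(U)=\sum_fT_kf\otimes U^{\otimes l}(T_lf)U^{\dagger\otimes l}.
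\]
Here $H_0=1$ and $\tau(H_i(U)H_{i'}(V))=\delta_{ii'}\beta_i(k)\beta_i(l)\chi_i(U^\dagger V)$.

For $\mu\in\{0,1,\dots\}^n$, let $\Omega_\mu$ be the part of $\Omega$ with $H_{\mu_j}$ at pair $j$. These parts are orthogonal. With $r=\sum_j\mu_j$,
\[
\|\Omega_\mu\|_2^2\le n_*^{-r}\int dV\,|\tr V|^2\prod_j\chi_{\mu_j}(V)\le n_*^{-r}\frac{(r+1)!}{\prod_j\mu_j!}.
\]
For the last step, $\mathcal H_i$ embeds in the operators on $\mathrm{Sym}^i\mathbb C^d$. The integral is thus at most the dimension of the commutant of $\mathbb C^d\otimes\bigotimes_j\mathrm{Sym}^{\mu_j}\mathbb C^d$. By Schur--Weyl duality, one compressed permutation from each coset of $\prod_jS_{\mu_j}$ in $S_{r+1}$ suffices to span it.

Let $\Omega_r$ be the sum of the parts with a given $r$, and $\Omega_r'$ the sum of those among them with some $\mu_j\ge2$. For $n\le tn_*$, counting all words of length $r$, and then those with a repeated letter, gives
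\begin{equation}\label{tails}
\|\Omega_r\|_2^2\le(r+1)t^r,\qquad\|\Omega'_r\|_2^2\le(r+1)r^2t^r/n .
\end{equation}
In particular $\|\Omega\|_2^2\le(1-t)^{-2}$.

We also need the parts with all $\mu_j\le1$ explicitly. Define a linear map $\Gamma$ from operators on $\mathbb C^d$ to operators on $\mathrm{Sym}^m\mathbb C^d$ by
\[
\Gamma1=1,\qquad\Gamma Z=c_m\sum_{x=1}^mZ_x\quad(\tr Z=0),\qquad c_m=\sqrt{\frac{d+1}{m(d+m)}} .
\]
It is an isometry for $\|\cdot\|_2$. We will write operators as if every training register were a single $\mathbb C^d$, and then apply $\Gamma$ to each such register. The \emph{output side} consists of $O,B_1,\dots,B_n$ and the \emph{input side} of $I,A_1,\dots,A_n$, with $O$ and $I$ numbered $0$. On either side, $\tau_j$ is the normalised trace over register $j$, and $\Pi_S=\prod_{j\in S}(\mathrm{id}-\tau_j)$.

Schur's lemma gives $H_1(U)=n_*^{-1/2}\,\Gamma(dF^U-1)$, where $F^U$ is the swap conjugated by $U$ on the output side. Also $d^2\Phi_U=d\,(F_0^U)^{T_O}$. For $S\subseteq\{1,\dots,n\}$ with $|S|=r<d$, the Weingarten formula \cite{CS} takes the form
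\[
d^{r+1}\int dU\prod_{j\in S\cup\{0\}}F_j^U=\sum_\sigma\sigma^{-1}\otimes\sigma G^{-1},\qquad G=\sum_\pi\tau(\pi)\,\pi .
\]
The sums run over permutations of $S\cup\{0\}$, and the output side is written first. To check the formula, note that both sides lie in the span of output-side permutations and have the same partial trace against each of them. For the indicator $\mu$ of $S$ we obtain
\begin{equation}\label{wg}
\Omega_\mu=n_*^{-r/2}\sum_\sigma\Gamma\Pi_S(\sigma^{-1})^{T_O}\otimes\Gamma\Pi_S(\sigma G^{-1}).
\end{equation}
Finally, for $r\le d^{1/3}+1$,
\begin{equation}\label{gram}
\sum_\pi\tau(\pi)=\prod_{i=1}^r(1+i/d)=1+O(r^2/d),\qquad\text{so}\qquad\|G^{-1}-1\|=O(r^2/d).
\end{equation}

\subsection*{B. A norm inequality for invariant operators}

Call $Z$ \emph{invariant} if it commutes with permutations of the pairs, with every $\bar V_O\otimes V^{\otimes nl}$ on the output side, and with every $V_I\otimes V^{\otimes nk}$ on the input side. It has \emph{degree} at most $r$ if it is a sum of operators, each acting on $O$, $I$ and at most $r$ pairs. We claim that for fixed $r$, large $d$ and $n\ge d$, every invariant $Z$ of degree at most $r$ obeys
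\begin{equation}\label{hyper}
\boxed{\|Z\|_4\le C_r\,d^{3/8}\|Z\|_2 .}
\end{equation}

Decompose $Z=\sum_SZ_S$ orthogonally, where $Z_S$ acts on $O$, $I$ and the pairs in $S$, and has zero partial trace over each of those pairs. By the triangle inequality we may assume that all $S$ have size $r$. By symmetry we may normalise every $\|Z_S\|_2$ to $1$, so that $\|Z\|_2^2=\binom nr$.

Extend $Z_S$ by zero from the symmetric subspaces of its pairs to the full tensor products. This changes normalised traces by bounded factors. By Schur--Weyl duality, $Z_S$ is a combination of operators $D\otimes\pi$, where $\pi$ is a permutation and $D$ is a permutation transposed on $O$. The Gram matrix of these operators tends to the identity, so the coefficients are bounded. Each $D$ is either a permutation fixing $O$, with $\|D\|_4=1$, or equals $E_x\nu$, with $\|D\|_4=\sqrt d$. Here $E_x=E_{Ox}$, and $\nu$ permutes the set $\hat S\ni x$ of output copies belonging to $S$. We will use
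\begin{equation}\label{rules}
E_x^2=dE_x,\qquad E_xE_y=E_xF_{xy}\quad(x\ne y),\qquad\tau(E_x\nu)=\tau(\nu)/d .
\end{equation}

The trace $\tau(Z_{S_1}^\dagger Z_{S_2}Z_{S_3}^\dagger Z_{S_4})$ vanishes if some index lies in exactly one $S_i$, and it is always $O(d^2)$. Quadruples with fewer than $2r$ indices therefore contribute $O(n^{2r-1}d^2)$ to $\|Z\|_4^4$. In the remaining $O(n^{2r})$ quadruples, every index that occurs lies in exactly two sets. It suffices to show that these have $|\tau(D_1D_2D_3D_4)|\le d^{3/2}$.

H\"older's inequality gives this bound unless $D_i=E_{x_i}\nu_i$ for all four $i$. In that case, move the permutations to the right and apply Eq.~(\ref{rules}). The trace is at most $d$ unless
\[
\nu_1\nu_2\nu_3\nu_4=1\qquad\text{and}\qquad x_i=\nu_ix_{i+1}\quad(i\bmod4).
\]
Suppose these relations hold, and put $\Delta=\hat S_1\cap\hat S_2$. Both $\nu_3$ and $\nu_4$ fix $\Delta$ pointwise. For $x\in\Delta$ we thus have $\nu_2x=\nu_1^{-1}x$, and this point lies in $\Delta$. Hence $\nu_1\Delta=\Delta$. Now $x_2=\nu_1^{-1}x_1\in\Delta$, so $x_1\in\Delta$. But $x_1=\nu_4^{-1}x_4$ also lies in $\hat S_4$, which puts it in three sets. This contradiction proves Eq.~(\ref{hyper}).

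Suppose now that $Z_r$ is invariant of degree at most $r+1$ for each $r\ge0$. Then
\begin{equation}\label{small}
\|Z_r\|_2\le\frac C{d(1+r)^2}\ \text{ for all }r\qquad\Longrightarrow\qquad\tn{\textstyle\sum_rZ_r}\to0,
\end{equation}
uniformly over such families. Indeed, using the $4$-norm for $r<r_0$ and the $2$-norm otherwise gives the bound $C_{r_0}d^{-1/8}+C/r_0$ for every fixed $r_0$.

\subsection*{C. Construction of the Fock space maps}

Let $n=\lfloor tn_*\rfloor$ with $0<t<1$, let $d$ be large, and put $R=\lfloor d^{1/3}\rfloor$. A permutation of $\{0,\dots,n\}$ factors uniquely as
\[
\sigma=(0\,\gamma_1)\cdots(0\,\gamma_u)\,\nu,
\]
where the $\gamma_i$ are distinct and $\nu$ fixes them and $0$. Let $S(\sigma)$ be the set of nonzero points moved by $\sigma$. Its size is $r=u+v$, where $v=|S(\nu)|$. At most $n^r$ permutations have given $u$ and $v$. On the output side define
\[
D_\sigma=(\sigma^{-1})^{T_O}=E_{\gamma_1}\cdots E_{\gamma_u}\nu^{-1},\qquad[\sigma]=\Pi_{S(\sigma)}D_\sigma .
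\]
If $\sigma$ moves $j$, where $j=0$ is allowed, then $\tau_jD_\sigma$ is $1/d$ times the operator obtained by deleting $j$ from its cycle. If $\sigma$ fixes a point of $S$, then $\Pi_SD_\sigma=0$.

Terms with different $S(\sigma)$ are orthogonal, and $\Pi_S$ is a contraction. So Eq.~(\ref{gram}) gives, for $r\le R+1$ and any input-side operators $b_\sigma$,
\begin{equation}\label{sum}
\Big\|\sum_{|S(\sigma)|=r}[\sigma]\otimes b_\sigma\Big\|_2^2\le2\sum_{|S(\sigma)|=r}\|b_\sigma\|_2^2 .
\end{equation}

On the input side, let $Q_j^+$ project onto the symmetric subspace of $IA_j$, and let $Q_j^-=1-Q_j^+$. Then $\sum_{x\in A_j}F_{Ix}=kQ_j^+-Q_j^-$, and $\tau_jQ_j^\pm$ is the scalar $q_\pm+O(1/d)$. For $\xi\in\mathcal F$, with component $\xi_u$ of length $u$, put
\[
\xi(\gamma)=\sum_{\epsilon\in\{\pm\}^u}\xi_\epsilon\,\frac{Q_{\gamma_1}^{\epsilon_1}}{\sqrt{q_{\epsilon_1}}}\cdots\frac{Q_{\gamma_u}^{\epsilon_u}}{\sqrt{q_{\epsilon_u}}} .
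\]
Tracing out $\gamma_1,\gamma_2,\dots$ in turn shows that these products are orthogonal, with squared norms $1+O(u/d)$. For $z\in\{0,t\}$, with $0^0=1$, define
\[
b_\sigma=n^{-r/2}z^{v/2}\,\xi(\gamma)\,\Gamma\Pi_{S(\nu)}\nu,\qquad
\iota^z_r\xi=\sum_{|S(\sigma)|=r}\Gamma[\sigma]\otimes b_\sigma,\qquad\iota^z=\sum_{r=0}^R\iota^z_r .
\]
We set $\iota^z_r=0$ outside $0\le r\le R$. With $E_j^\circ=E_j-1/d$, define also
\[
N_\pm=\lambda_\pm+\frac{\sqrt l}d\sum_j\Gamma E_j^\circ\otimes Q_j^\pm .
\]
The operators $N_\pm$ and $\iota^z_r\xi$ are invariant, of degree at most $1$ and $r$ respectively. We normalise $\|\xi\|_*=1$, so that
\begin{equation}\label{coeff}
\sum_{|S(\sigma)|=r}\|b_\sigma\|_2^2\le2\sum_{u+v=r}t^v\|\xi_u\|^2\le C(1+r)^{-8}.
\end{equation}

\emph{Proof of Eq.~(\ref{F1}).} We suppress $\pm$ and $z$. The difference to be bounded is $\sum_{r=0}^{R+1}Z_r$, where
\[
Z_r=(N-\lambda)\iota_r\xi-\sqrt\lambda\,\iota_{r+1}a\xi-\iota_raa^*\xi-\sqrt\lambda\,\iota_{r-1}a^*\xi .
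\]
First let $r<R$. Expand $(N-\lambda)\iota_r\xi$ over $j$ and $\sigma$, write $S=S(\sigma)$, and note that $\sqrt{nlq}/d=\sqrt\lambda+O(1/d)$.

If $j\notin S$, then $\Gamma E_j^\circ\,\Gamma[\sigma]=\Gamma[(0\,j)\sigma]$ and $Q_j\xi(\gamma)=\sqrt q\,(a\xi)(j\gamma)$. These terms sum to $(\sqrt\lambda+O(1/d))\,\iota_{r+1}a\xi$.

If $j\in S$, we use the following identity for traceless $Z,Z'$ at register $B_j$:
\begin{equation}\label{prod}
\Gamma Z\,\Gamma Z'=\tau(ZZ')+c_l\,\Gamma\big(ZZ'-\tau(ZZ')\big)+\Xi(Z\otimes Z').
\end{equation}
Here $\Xi(Z\otimes Z')$ is the traceless part of $c_l^2\sum_{x\ne y}Z_xZ'_y$. Since $d^l\le l!\,d_l$, the map $\Xi$ is bounded for $\|\cdot\|_2$ uniformly in $d$. For fixed $S$ and $j$, the terms containing $\Xi$ arise from $\sum_\sigma[\sigma]\otimes Q_jb_\sigma$ by multiplying by $E^\circ$ on $O$ and a fresh copy, and then applying $\Xi$ at $j$ and $\Gamma$ elsewhere. That multiplication does not increase the $2$-norm, and different $S$ remain orthogonal. By Eqs.~(\ref{sum}) and (\ref{coeff}), these terms have total norm $O((1+r)^{-3}/d)$. For the first two terms of Eq.~(\ref{prod}) there are two cases.

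(i) Suppose $j=\gamma_1$. Write $\gamma=j\gamma'$ and $\sigma'=(0\,j)\sigma$. Then
\[
E_j^\circ[\sigma]=(d-2/d)[\sigma]+(1-d^{-2})[\sigma'],\qquad
Q_j\xi(\gamma)=(aa^*\xi)(\gamma)=q^{-1/2}Q_j\,(a^*\xi)(\gamma').
\]
The $[\sigma]$ terms sum to $(1+O(1/d))\,\iota_raa^*\xi$. For fixed $\sigma'$, the others contain the factor $n^{-1}\sum_{j\notin S(\sigma')}Q_j$, multiplying an operator $b$ that acts on none of these $A_j$. The operators $(Q_j-\tau_jQ_j)b$ are orthogonal, so replacing this factor by $q$ costs $O(1/d)\|b\|_2$. These terms thus sum to $\sqrt\lambda\,\iota_{r-1}a^*\xi$, with error $O((1+r)^{-4}/d)$.

(ii) Suppose $j\in S$ is not $\gamma_1$, which includes the case $u=0$. With $D=D_\sigma$ and $D'=d\,\tau_jD$,
\[
E_j^\circ[\sigma]=\Pi_{S\setminus j}\big(E_jD-d^{-1}D-d^{-1}E_jD'+d^{-2}D'\big).
\]
By Eq.~(\ref{rules}), $E_jD$ is a transposed permutation, with no factor of $d$. The first three operators move $j$. Splitting off $\tau_j$ therefore gives at most three terms $[\pi]$ with $S(\pi)=S$ and coefficients at most $1$ in modulus. It also gives at most four terms with $S(\pi)=S\setminus j$ and coefficients at most $1/d$.

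Given $j$ and $\pi$, there are $O(r)$ possible $\sigma$: one specifies either $\gamma_1$ or the place from which $j$ was deleted. Given $\pi$, there are at most $r$ choices of $j$ for the first kind of term and $n$ for the second. Each $\sigma$ occurs with at most $r$ values of $j$. By Cauchy--Schwarz and Eqs.~(\ref{sum}) and (\ref{coeff}), the squared norm of the total is at most
\[
Cd^{-2}\,(r^2+nr/d^2)\,r\,(1+r)^{-8}\le Cd^{-2}(1+r)^{-5}.
\]

So Eq.~(\ref{small}) applies to $\sum_{r<R}Z_r$. In $Z_R$ and $Z_{R+1}$ the cutoff leaves uncancelled terms of $2$-norm $O(R^{-4})$. Since $dR^{-4}\to0$, Eq.~(\ref{F1}) follows.

\emph{Proof of Eq.~(\ref{F2}).} Let $r\le R$. Discard $\Omega_r'$ using Eq.~(\ref{tails}), and replace $G^{-1}$ by $1$ in Eq.~(\ref{wg}) using Eq.~(\ref{gram}). The input-side factor becomes
\[
\Gamma\Pi_S\sigma=\prod_{i=1}^uc_k\big(kQ_{\gamma_i}^+-Q_{\gamma_i}^--k/d\big)\;\Gamma\Pi_{S(\nu)}\nu
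=t^{-u/2}\,\eta_d^{\otimes u}(\gamma)\;\Gamma\Pi_{S(\nu)}\nu ,
\]
where $\eta_d=\eta+O(1/d)$ is a vector in $\mathbb C^2$. Also $n/n_*=t+O(d^{-2})$. By Eq.~(\ref{sum}),
\[
\|\Omega_r-\iota_r^t\omega\|_2\le C(1+r)^3t^{r/2}/d .
\]
For $r>R$ we have $d\le r^3$, and Eq.~(\ref{tails}) gives $\|\Omega_r\|_2\le C(1+r)^{-2}/d$. Now apply Eq.~(\ref{small}).

\emph{Proof of Eqs.~(\ref{F3}) and (\ref{F4}).} The terms of $\iota\xi$ with $u=0$ sum to $\langle e,\xi\rangle\iota e$. On the others, $\tau_O$ deletes $0$ from its cycle and supplies a factor $1/d$. This deletion is at most $r$ to one, so Eqs.~(\ref{sum}) and (\ref{coeff}) give Eq.~(\ref{F3}).

If $S(\sigma)=S(\sigma')$ has fixed size $r$, then $\tau([\sigma]^\dagger[\sigma'])=\delta_{\sigma\sigma'}+O(1/d)$, because $\|D_\sigma-[\sigma]\|_2\le r/d$. Only permutations with $v=0$ occur in $\iota^0$, and there are $(1+o(1))n^r$ of them. Hence $\tau((\iota_r^0\zeta)^\dagger\iota_r^t\xi)\to\langle\zeta_r,\xi_r\rangle$. Different $r$ are orthogonal, and Eq.~(\ref{coeff}) allows us to sum over $r$. This gives Eq.~(\ref{F4}).

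\subsection*{D. The second moment of the walk operator}

We prove Eq.~(\ref{walk}), with $r=\lceil\log^2d\rceil$. Its left side is the average of $w(\gamma,\gamma')=\tr\langle X_\gamma X_{\gamma'}^\dagger\rangle$ over two independent sequences.

\emph{Sequences with different ends.} Let $\delta,\delta'$ be sequences without repetitions, of lengths $m,m'\le r+2$. Assume their first entries differ and their last entries differ. Suppose they share $s\ge1$ entries, forming $p$ \emph{runs}, that is, maximal blocks that occur consecutively and in the same order in both. We claim that
\begin{equation}\label{runs}
|w(\delta,\delta')|\le C\,(4/\sqrt d)^p\,n_*^s ,
\end{equation}
except that a further factor $\sqrt d$ is allowed when $s\ge m'-2$.

Condition on the $\phi_j$. Then $w=d^{m+m'}\,\mathbb E(f\tilde f)$, where $f$ comes from the input side and $\tilde f$ from the output side. The function $f$ is an average over choices of one copy for each entry, say $x_1,\dots,x_m$ for $\delta$ and $y_1,\dots,y_{m'}$ for $\delta'$. Fix a choice, and let $g$ be the number of shared entries for which the two chosen copies differ. The product of swaps is the permutation
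\[
\pi=(0\,x_1\cdots x_m)^{-1}(0\,y_1\cdots y_{m'}).
\]
It moves $0$. The trace over $I$ deletes $0$, merging the two arrows $x\to\pi x$ that meet there. This leaves $m+m'-s+g$ arrows, and each contributes the overlap of the states at its two ends.

Call an arrow a \emph{loop} if both ends belong to the same pair. Apart from the merged arrow, a loop must start at some $y_i$ for which $(\delta'_i,\delta'_{i+1})$ is also a step of $\delta$. There are $s-p$ such steps. Hence at least $m+m'-2s+p+g-\varepsilon$ arrows are not loops, where $\varepsilon=1$ if the merged arrow is a loop and $\varepsilon=0$ otherwise.

The merged arrow starts at the predecessor of $x_1$ among the $y_i$, or at $x_1$ if it is not one of them. It ends at the predecessor of $y_1$ among the $x_i$, or at $y_1$ if it is not one of them. If $\delta_1$ and $\delta'_1$ are both shared, then $p\ge2$. So for $p=1$, the value $\varepsilon=1$ requires $\delta_1=\delta_2'$ or $\delta_1'=\delta_2$.

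Consider the multigraph on the pairs whose edges are the arrows that are not loops. Its degrees are at most $4$. Every nontrivial cycle of $\pi$ contains $0$ or a copy chosen in both sequences. Such a copy is fixed unless it ends a run or precedes one of the $g$ entries above. Thus $\pi$ has at most $1+p+g$ nontrivial cycles. Identifying copies from the same pair adds at most $g$ to the cycle rank, so the multigraph has cycle rank at most $1+p+2g$.

Integrate out the $\phi_j$ along a spanning forest, leaves first. By H\"older's inequality, a vertex with $i\in\{1,2,3,4\}$ remaining edges contributes at most
\[
\int d\phi\,|\langle\phi|\psi\rangle|^{2i}\le i!\,d^{-i}\le4^{i-1}d^{-i}
\]
to the mean square. The exponents $i-1$ sum to the cycle rank. Our choice of copies therefore has root mean square at most
\[
2^{1+p}\,d^{-(m+m')/2+s-(p-\varepsilon)/2}\,(4/\sqrt d)^g .
\]
The average of $(4/\sqrt d)^g$ over the choices is at most $(1/k+4/\sqrt d)^s=(1+o(1))k^{-s}$.

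On the output side, $E_{x_1}\cdots E_{x_m}=(F_{Ox_m}\cdots F_{Ox_1})^{T_O}$ and $\tr_O(Z^{T_O}Z'^{T_O})=\tr_O(ZZ')$. So $\tilde f$ obeys the same estimate, for the reversed sequences and with $l$ in place of $k$. Let $\varepsilon$ and $\tilde\varepsilon$ now denote the largest values over the choices on the two sides. Cauchy--Schwarz gives
\[
|w|\le C\,4^p\,d^{-p+(\varepsilon+\tilde\varepsilon)/2}\,n_*^s .
\]
This implies Eq.~(\ref{runs}) unless $p=\varepsilon=\tilde\varepsilon=1$. In that case the single run omits at most the first and last entries of $\delta'$, so $s\ge m'-2$. The claim follows.

\emph{Common ends.} For $Z$ acting on $OI$, put $\mathcal T(Z)=\langle X_jZX_j\rangle$. Separating equal and unequal copies gives
\[
\mathcal T(Z)=\frac{d^2}{kl}\int d\phi\;\tr\!\big[Z\,\big((1+(l-1)\bar\phi)\otimes\phi\big)\big]\;\bar\phi\otimes\big(1+(k-1)\phi\big).
\]
Let $\Theta_k=1+(k-1)\bar X$. For $Z\in\mathrm{span}(1,\bar X)$ the trace does not depend on $\phi$, and the same holds for the adjoint map. For such $Z$,
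\[
\mathcal T(Z)=\frac{\tr(Z\Theta_l)}{kl}\,\Theta_k,\qquad\mathcal T^*(Z)=\frac{\tr(Z\Theta_k)}{kl}\,\Theta_l .
\]
The traces of $\Theta_k$, $\Theta_l$ and $\Theta_k\Theta_l$ are all $d^2+O(d)$. Uniformly for $1\le i\le r$, we therefore have
\[
\mathcal T^i(1)=(1+o(1))\,n_*^i\,\Theta_k,\qquad\mathcal T^{*i}(1)=(1+o(1))\,n_*^i\,\Theta_l .
\]

\emph{Summation.} A \emph{pattern} records which positions of $\gamma$ and $\gamma'$ hold equal entries. A pattern with $i$ coincidences has probability at most $(1+o(1))n^{-i}$. The pattern $\gamma=\gamma'$ contributes $O(d^2(n_*/n)^r)$, which tends to zero.

Otherwise, remove the longest common prefix and suffix, of lengths $a$ and $b$. This leaves nonempty sequences $\delta,\delta'$ with different ends, and
\[
w(\gamma,\gamma')=\tr\big[\mathcal T^{*a}(1)\,\langle X_\delta\,\mathcal T^b(1)\,X_{\delta'}^\dagger\rangle\big].
\]
Inserting $\bar X$ amounts to extending $\delta$ by a fresh index, so Eq.~(\ref{runs}) applies whenever $\delta$ and $\delta'$ intersect. In its exceptional case $a+b+s\ge r-2$, and the factor $(n_*/n)^{a+b+s}$ absorbs $\sqrt d$. There are at most $r^{3p}$ patterns with given $a,b,p$. The intersecting patterns thus contribute at most
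\[
Cr^2\sum_{p\ge1}(4r^3/\sqrt d)^p\to0 .
\]

If $\delta$ and $\delta'$ are disjoint, then
\[
w(\gamma,\gamma')=(1+o(1))\,n_*^{a+b}\,\tr\big(\Theta_l^{\min(a,1)}\,\Theta_k^{\min(b,1)}\,\bar X^{2(r-a-b)}\big).
\]
The eigenvalues of $\bar X$ are $1$, once, and $1/(d+1)$. So this trace is at most $2kl$, and for fixed $a,b$ it tends to $l^{\min(a,1)}k^{\min(b,1)}$. By dominated convergence these patterns contribute at most
\[
\Big(1+l\sum_{a\ge1}t^{-a}\Big)\Big(1+k\sum_{b\ge1}t^{-b}\Big)+o(1),
\]
which proves Eq.~(\ref{walk}).

\end{document}
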